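\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\def\real{\mathbb R}
\def\bs{\boldsymbol}
\def\tb{\textbf}
\def\cT{\mathcal T}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cJ{\mathcal J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of the Performance Bound for Relaxed Analysis Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Tan, Eldar, Beck and Nehorai that the relaxed analysis LASSO stably recovers signals which are nearly sparse in a tight frame. The usual proofs of such bounds write the tail of the reconstruction error as a sum, or as a convex combination, of sparse vectors. We give a short proof in which the tail is never decomposed. It applies the restricted isometry property on a single set of at most $2s$ indices, and it needs no subgradient optimality condition. The theorem is obtained in full, with constants that are no larger than the original ones and do not depend on the frame. The proof covers restricted isometry constants $\sigma_{2s}<1/\sqrt{10}\approx 0.316$, a range that contains the original $\sigma_{2s}<0.1907$, and it applies equally to inexact minimizers.
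\end{abstract}

\section{Introduction}
Many signals have few significant coefficients in a suitable redundant frame, and this makes it possible to reconstruct them from a small number of measurements. We observe
\begin{equation}\label{model}
\bs b=\bs A\bs x+\bs w,
\end{equation}
where $\bs A\in\real^{m\times n}$ is known, $\bs x\in\real^n$ is the signal and $\bs w$ is noise. In the analysis model, $\bs D^*\bs x$ is close to an $s$-sparse vector for a given $\bs D\in\real^{n\times p}$. We take $\bs D$ to be a tight frame, meaning that $\bs D\bs D^*=\bs I$. For $\lambda>0$, the analysis LASSO (ALASSO) estimates $\bs x$ by solving
\begin{equation}\label{ALASSO}
\min_{\bs v\in\real^n}\Big\{H(\bs v)=\frac12\|\bs A\bs v-\bs b\|_2^2+\lambda\|\bs D^*\bs v\|_1\Big\}.
\end{equation}
To make this problem accessible to fast first-order methods, Tan, Eldar, Beck and Nehorai \cite{TEBN} transform it by smoothing or by decomposition. Either route gives the relaxed ALASSO (RALASSO), with a parameter $\rho>0$:
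\begin{equation}\label{RALASSO}
\min_{\bs v\in\real^n,\,\bs z\in\real^p}\Big\{G_\rho(\bs v,\bs z)=\frac12\|\bs A\bs v-\bs b\|_2^2+\lambda\|\bs z\|_1+\frac\rho2\|\bs z-\bs D^*\bs v\|_2^2\Big\}.
\end{equation}

Guarantees for these programs are stated in terms of the constants $\sigma_k$ of the restricted isometry property adapted to $\bs D$ (D-RIP) \cite{CENR}. Under the noise condition $\|\bs D^*\bs A^*\bs w\|_\infty\le\lambda/2$, Lin and Li \cite{LL} bounded the error of ALASSO when $\sigma_{3s}<1/4$. The main theorem of \cite{TEBN}, Theorem IV.1 there, states that under the same noise condition and $\sigma_{2s}<0.1907$, the RALASSO estimate $\hat{\bs x}_\rho$ obeys
\begin{equation}\label{bound}
\|\hat{\bs x}_\rho-\bs x\|_2\le C_0\sqrt s\,\lambda+C_1\frac{\|\bs D^*\bs x-(\bs D^*\bs x)_s\|_1}{\sqrt s}+C_2\frac{\lambda p}{\sqrt s\,\rho}.
\end{equation}
The constants depend on $\sigma_{2s}$, and $C_0$ also depends on $\|\bs D^*\bs D\|_{1,1}$. The proof follows \cite{Candes,LL} and rests on four lemmas. It cuts the tail of the error into sorted blocks, estimates the interaction of each block with the two leading ones, and collects the cross terms that arise because $\bs D$ is not orthogonal. The residual and the auxiliary variable $\bs z$ are handled through the subgradient optimality conditions.

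Later work improved the hypotheses. Shen, Han and Braverman \cite{SHB} weakened the D-RIP condition and removed the dependence on $\|\bs D^*\bs D\|_{1,1}$. Cai and Zhang \cite{CZ} obtained sharp conditions for constrained $\ell_1$ minimization by writing the tail as a convex combination of sparse vectors and applying a quadratic identity to this family. Ge, Wen, Chen, Weng and Lai \cite{Ge} carried that method over to the unconstrained analysis programs, and we recall the threshold $1/\sqrt{10}$ as a case of their results.\footnote{The descriptions of \cite{SHB} and \cite{Ge} are from memory and have not been checked against the texts. No proof below depends on them.} For $\bs D=\bs I$, the same threshold can be read off from the recent paper of R.~Y.~Zhang \cite{RYZ}, who also reaches the sharp value $1/\sqrt2$ by taking $\lambda$ larger relative to the noise. A nonconvex variant of \eqref{RALASSO} is treated in \cite{LGG}, using convex combinations, a complementary frame and optimality conditions.

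Our contribution is a simpler proof of \eqref{bound}. We claim no priority for the threshold $1/\sqrt{10}$ or for the removal of $\|\bs D^*\bs D\|_{1,1}$. The idea is to sort a different vector. Let $\bs u$ be the frame coefficients of the error, and let $\cT$ index the $s$ largest of them. The quantity to be controlled is the inner product of $\bs u$ with
\begin{equation*}
\bs y=\bs D^*(\bs I-\bs A^*\bs A)\bs D\bs u_{\cT}.
\end{equation*}
The worst case is a tail of $\bs u$ concentrated where $\bs y$ is largest. It is therefore enough to use the D-RIP on one set, which consists of $\cT$ and the positions of the $s$ largest entries of $\bs y$ outside $\cT$. Blocks, convex combinations and their cross terms do not appear.

The individual tools are standard, and we prove each one where it is used. Keeping the residual in the cone constraint is the usual basic inequality for the LASSO \cite{BRT}. Reading the restricted isometry property as a spectral bound on submatrices of $\bs I-\bs A^*\bs A$ is familiar from the analysis of thresholding algorithms \cite[Ch.~6]{FR}. The worst-case estimate \eqref{tail} is an instance of the bathtub principle \cite[Thm.~1.14]{LiebLoss}, and is the dual form of the polytope lemma in \cite{CZ}. The saving comes from applying it directly to $\bs y$.

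Section~\ref{sec:relax} reduces both transformations to an inexact form of ALASSO. Section~\ref{sec:bounds} states two lemmas and derives the performance bounds from them. The lemmas are proved in the Appendix.

Matrices and vectors are written in bold, $\bs D^*$ is the transpose of $\bs D$, and $\bs v[i]$ is the $i$th entry of $\bs v$. The vector $\bs v_{\cT}$ agrees with $\bs v$ on the index set $\cT$ and vanishes on its complement $\cT^c$. We fix an integer $1\le s\le p$ and write $(\bs v)_s$ for the vector that keeps only the $s$ largest entries of $\bs v$. Entries are always compared in magnitude, with ties broken arbitrarily. The operator norm induced by $\ell_1$ is $\|\cdot\|_{1,1}$. For complex data, the proofs hold with conjugate transposes and with each inner product replaced by its real part.

\section{Smoothing and Decomposition as Inexact ALASSO}\label{sec:relax}
The decomposition transformation is \eqref{RALASSO} itself. The smoothing transformation with parameter $\mu>0$ replaces $\lambda\|\cdot\|_1$ in \eqref{ALASSO} by its Moreau envelope, that is, it minimizes $\min_{\bs z}G_{1/\mu}(\bs v,\bs z)$ over $\bs v$. The inner minimum is attained, so its solutions are the first components of the solutions of \eqref{RALASSO} with $\rho=1/\mu$.

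Applying $\lambda|t|\le\frac\rho2t^2+\frac{\lambda^2}{2\rho}$ to the $p$ entries of $\bs D^*\bs v-\bs z$, together with the triangle inequality, gives the standard smoothing estimate (cf.\ \cite{BT})
\begin{equation}\label{gap}
H(\bs v)\le G_\rho(\bs v,\bs z)+\frac{\lambda^2p}{2\rho}\qquad\text{for all }\bs v,\bs z.
\end{equation}
A solution $(\hat{\bs x}_\rho,\hat{\bs z}_\rho)$ of \eqref{RALASSO} has $G_\rho(\hat{\bs x}_\rho,\hat{\bs z}_\rho)\le G_\rho(\bs x,\bs D^*\bs x)=H(\bs x)$. Hence
\begin{equation}\label{inexact}
H(\hat{\bs x}_\rho)\le H(\bs x)+\frac{\lambda^2p}{2\rho}.
\end{equation}
This is the only property of $\hat{\bs x}_\rho$ that we use.

\section{Performance Bounds}\label{sec:bounds}
We begin with the assumption on the measurement matrix.

\begin{definition}[D-RIP \cite{CENR}]
The matrix $\bs A$ has the D-RIP with constant $\sigma_k$ if
\begin{equation*}
(1-\sigma_k)\|\bs D\bs v\|_2^2\le\|\bs A\bs D\bs v\|_2^2\le(1+\sigma_k)\|\bs D\bs v\|_2^2
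\end{equation*}
for every $\bs v\in\real^p$ with at most $k$ nonzero entries.
\end{definition}

Write $\sigma=\sigma_{2s}$. Given an estimate $\hat{\bs x}\in\real^n$, put
\begin{equation*}
\bs h=\hat{\bs x}-\bs x,\qquad \bs u=\bs D^*\bs h,\qquad a=\|\bs u_{\cT}\|_2,
\end{equation*}
where $\cT$ indexes the $s$ largest entries of $\bs u$. Since $\bs D\bs D^*=\bs I$, we have $\bs D\bs u=\bs h$, $\|\bs u\|_2=\|\bs h\|_2$, and $\|\bs D\bs v\|_2\le\|\bs v\|_2$ for all $\bs v$.

The first lemma bounds the residual $\bs A\bs h$ and the tail $\bs u_{\cT^c}$ in terms of the head $\bs u_{\cT}$. The second goes in the opposite direction.

\begin{lemma}[Cone constraint with residual]\label{lem:cone}
If $\|\bs D^*\bs A^*\bs w\|_\infty\le\lambda/2$ and $H(\hat{\bs x})\le H(\bs x)+\eta$ for some $\eta\ge0$, then
\begin{equation*}
\frac1\lambda\|\bs A\bs h\|_2^2+\|\bs u_{\cT^c}\|_1\le3\|\bs u_{\cT}\|_1+E,
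\qquad\text{where}\quad E=4\|\bs D^*\bs x-(\bs D^*\bs x)_s\|_1+\frac{2\eta}{\lambda}.
\end{equation*}
\end{lemma}

\begin{lemma}[D-RIP on one set]\label{lem:rip}
Let $\bs A$ have the D-RIP with constant $\sigma=\sigma_{2s}$. If $\|\bs u_{\cT^c}\|_1\le\sqrt s\,\beta$ and $\|\bs u_{\cT^c}\|_\infty\le\beta/\sqrt s$, then
\begin{equation*}
a\le\sigma\sqrt{a^2+\beta^2}+\sqrt{1+\sigma}\,\|\bs A\bs h\|_2 .
\end{equation*}
\end{lemma}

Together they reduce the theorem to one scalar inequality.

\begin{theorem}\label{thm:main}
Let $\bs D\in\real^{n\times p}$ be a tight frame. In the model \eqref{model}, suppose that $\bs A$ has the D-RIP with $\sigma=\sigma_{2s}<1/\sqrt{10}$ and that $\|\bs D^*\bs A^*\bs w\|_\infty\le\lambda/2$. Then every solution $\hat{\bs x}_\rho$ of RALASSO \eqref{RALASSO} obeys \eqref{bound} with
\begin{equation*}
C_0=\frac{27(1+\sigma)}{4\kappa^2},\qquad C_1=\frac4\kappa,\qquad C_2=\frac1\kappa,\qquad\text{where}\quad\kappa=1-\sqrt{10}\,\sigma .
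\end{equation*}
Every solution of the smoothed problem obeys the same bound with last term $C_2\lambda\mu p/\sqrt s$.
\end{theorem}

\noindent\tb{Proof:}
By \eqref{inexact}, Lemma~\ref{lem:cone} applies to $\hat{\bs x}=\hat{\bs x}_\rho$ with $\eta=\lambda^2p/(2\rho)$. Set
\begin{equation*}
\beta=3a+E/\sqrt s,
\end{equation*}
so that $a\le\beta/3$. Lemma~\ref{lem:cone}, the inequality $\|\bs u_{\cT}\|_1\le\sqrt s\,a$ and the choice of $\cT$ give
\begin{equation}\label{three}
\|\bs A\bs h\|_2^2\le\lambda\sqrt s\,\beta,\qquad
\|\bs u_{\cT^c}\|_1\le\sqrt s\,\beta,\qquad
\|\bs u_{\cT^c}\|_\infty\le\frac a{\sqrt s}\le\frac{\beta}{3\sqrt s}.
\end{equation}
We may thus insert the bound of Lemma~\ref{lem:rip} into the definition of $\beta$. Using $3\sqrt{a^2+\beta^2}\le\sqrt{10}\,\beta$ and then the arithmetic--geometric mean inequality, we get
\begin{equation}\label{scalar}
\kappa\beta\le3\sqrt{(1+\sigma)\lambda\sqrt s\,\beta}+\frac E{\sqrt s}
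\le\frac{\kappa\beta}3+\frac{27(1+\sigma)}{4\kappa}\sqrt s\,\lambda+\frac E{\sqrt s}.
\end{equation}
Also, \eqref{three} shows that $\|\bs h\|_2^2\le a^2+\|\bs u_{\cT^c}\|_\infty\|\bs u_{\cT^c}\|_1\le\beta^2/9+\beta^2/3=(2\beta/3)^2$. Therefore, by \eqref{scalar},
\begin{equation}\label{final}
\|\bs h\|_2\le\frac{2\beta}3\le C_0\sqrt s\,\lambda+\frac{E}{\kappa\sqrt s}.
\end{equation}
Since $2\eta/\lambda=\lambda p/\rho$, this is \eqref{bound}. The smoothed problem is the case $\rho=1/\mu$. \hfill$\square$

\medskip
The derivation of \eqref{final} is valid for any $\hat{\bs x}$ and $\eta\ge0$ with $H(\hat{\bs x})\le H(\bs x)+\eta$. Taking $\eta=0$ gives the following statement, which contains \cite[Thm.~IV.2]{TEBN}.

\begin{theorem}\label{thm:alasso}
With the hypotheses and constants of Theorem~\ref{thm:main}, every solution $\hat{\bs x}$ of ALASSO \eqref{ALASSO} obeys
\begin{equation*}
\|\hat{\bs x}-\bs x\|_2\le C_0\sqrt s\,\lambda+C_1\frac{\|\bs D^*\bs x-(\bs D^*\bs x)_s\|_1}{\sqrt s}.
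\end{equation*}
\end{theorem}

\noindent\tb{Remarks:}

\noindent 1. Theorem~\ref{thm:main} implies \cite[Thm.~IV.1]{TEBN} even with the explicit constants found in its proof. For $\sigma<0.1907$ and $\kappa'=1-(1+3\sqrt2)\sigma$, these are
\begin{equation*}
C_0'=\frac{4\sqrt2\,(\frac12+\|\bs D^*\bs D\|_{1,1})}{\kappa'},\qquad C_1'=4C_2',\qquad C_2'=\frac{1+(\sqrt2-1)\sigma}{\kappa'}.
\end{equation*}
From $\kappa\ge\kappa'>0$ we get $C_1\le C_1'$ and $C_2\le C_2'$. The matrix $\bs D^*\bs D$ is a nonzero projection, so $\|\bs D^*\bs D\|_{1,1}\ge1$ and $C_0'\ge6\sqrt2/\kappa'$. Moreover,
\begin{equation*}
\tfrac54\kappa^2-(1+\sigma)\kappa'\ge\big(\tfrac54-8\sigma+11\sigma^2\big)-(1+\sigma)(1-5\sigma)=\big(\tfrac12-4\sigma\big)^2\ge0 .
\end{equation*}
Hence $C_0\le135/(16\kappa')<6\sqrt2/\kappa'\le C_0'$.

\noindent 2. Exact minimization is not required. If $G_\rho(\bs v,\bs z)$ is within $\varepsilon$ of the minimum in \eqref{RALASSO}, then \eqref{gap} gives $H(\bs v)\le H(\bs x)+\lambda^2p/(2\rho)+\varepsilon$. By \eqref{final}, $\bs v$ obeys \eqref{bound} with the additional term $2C_2\varepsilon/(\lambda\sqrt s)$. The guarantee therefore extends to the iterates of an algorithm that is stopped after finitely many steps.

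\noindent 3. Lemma~\ref{lem:rip} is strong enough to give the sharp condition $\sigma_{2s}<1/\sqrt2$ of \cite{CZ} for noiseless $\ell_1$ minimization. In that setting $\bs A\bs h=\bs 0$ and $\|\bs u_{\cT^c}\|_1\le\|\bs u_{\cT}\|_1$, so we may take $\beta=a$. The lemma then reads $a\le\sqrt2\,\sigma a$, which forces $\bs h=\bs 0$.

\section{Conclusion}
We proved the RALASSO performance bound from one comparison of objective values and the D-RIP on one index set. Choosing that set from the vector $\bs D^*(\bs I-\bs A^*\bs A)\bs D\bs u_{\cT}$ makes a decomposition of the tail unnecessary, and keeping the residual in the cone constraint replaces the optimality conditions. The same argument covers smoothing, decomposition, ALASSO and inexact solutions, with no loss in the constants of \cite{TEBN}.

\appendix

\noindent\tb{Proof of Lemma \ref{lem:cone}:}
Let $\bs c=\bs D^*\bs x$, so that $\bs D^*\hat{\bs x}=\bs c+\bs u$ and $\bs A\hat{\bs x}-\bs b=\bs A\bs h-\bs w$. The noise condition gives $\langle\bs A\bs h,\bs w\rangle=\langle\bs u,\bs D^*\bs A^*\bs w\rangle\le\frac\lambda2\|\bs u\|_1$. Expanding $H(\hat{\bs x})\le H(\bs x)+\eta$ and multiplying by $2/\lambda$, we obtain
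\begin{equation*}
\frac1\lambda\|\bs A\bs h\|_2^2+\|\bs u\|_1\le2\big(\|\bs c\|_1+\|\bs u\|_1-\|\bs c+\bs u\|_1\big)+\frac{2\eta}\lambda .
\end{equation*}
By the triangle inequality, the index $i$ contributes at most $2\min\{|\bs c[i]|,|\bs u[i]|\}$ to the expression in parentheses. If $\cJ$ indexes the $s$ largest entries of $\bs c$, the right-hand side is therefore at most
\begin{equation*}
4\|\bs u_{\cJ}\|_1+4\|\bs c_{\cJ^c}\|_1+\frac{2\eta}\lambda\le4\|\bs u_{\cT}\|_1+E .
\end{equation*}
Subtracting $\|\bs u_{\cT}\|_1$ from both sides proves the lemma. \hfill$\square$

\vspace{6pt}
\noindent\tb{Proof of Lemma \ref{lem:rip}:}
Let $\bs K=\bs D^*(\bs I-\bs A^*\bs A)\bs D$ and $\bs y=\bs K\bs u_{\cT}$. Since $\bs D\bs u=\bs h$ and $\bs D^*\bs h=\bs u$, we have
\begin{equation}\label{lower}
\langle\bs y,\bs u\rangle=a^2-\langle\bs A\bs D\bs u_{\cT},\bs A\bs h\rangle\ge a^2-\sqrt{1+\sigma}\,a\,\|\bs A\bs h\|_2 .
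\end{equation}

Let $\cS\subseteq\cT^c$ index the $s$ largest entries of $\bs y$ outside $\cT$, and let $\tau$ be the smallest of their magnitudes. If $\cT^c$ has fewer than $s$ elements, take $\cS=\cT^c$ and $\tau=0$. Then $|\bs y[i]|\ge\tau$ on $\cS$ and $|\bs y[i]|\le\tau$ on $\cT^c\setminus\cS$, so
\begin{align}\label{tail}
\langle\bs y,\bs u_{\cT^c}\rangle
&\le\tau\|\bs u_{\cT^c}\|_1+\sum_{i\in\cS}\big(|\bs y[i]|-\tau\big)|\bs u[i]|\notag\\
&\le\tau\sqrt s\,\beta+\big(\|\bs y_{\cS}\|_1-s\tau\big)\frac\beta{\sqrt s}
=\frac\beta{\sqrt s}\|\bs y_{\cS}\|_1\le\beta\|\bs y_{\cS}\|_2 .
\end{align}

The set $\cU=\cT\cup\cS$ has at most $2s$ elements. For $\bs v$ supported on $\cU$, the D-RIP says that $|\langle\bs K\bs v,\bs v\rangle|\le\sigma\|\bs D\bs v\|_2^2\le\sigma\|\bs v\|_2^2$. The symmetric submatrix of $\bs K$ with rows and columns in $\cU$ thus has spectral norm at most $\sigma$, and so $\|\bs y_{\cU}\|_2\le\sigma a$. By \eqref{tail} and the Cauchy--Schwarz inequality,
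\begin{equation*}
\langle\bs y,\bs u\rangle\le a\|\bs y_{\cT}\|_2+\beta\|\bs y_{\cS}\|_2\le\sqrt{a^2+\beta^2}\,\|\bs y_{\cU}\|_2\le\sigma a\sqrt{a^2+\beta^2}.
\end{equation*}
Compare this with \eqref{lower} and divide by $a$. If $a=0$, there is nothing to prove. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{TEBN} Z.~Tan, Y.~C. Eldar, A.~Beck, and A.~Nehorai, ``Smoothing and decomposition for analysis sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~7, pp. 1762--1774, 2014. arXiv:1308.5000.

\bibitem{CENR} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell, and P.~Randall, ``Compressed sensing with coherent and redundant dictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, no.~1, pp. 59--73, 2011.

\bibitem{LL} J.~Lin and S.~Li, ``Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, no.~1, pp. 126--139, 2014. arXiv:1301.3248.

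\bibitem{Candes} E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 346, pp. 589--592, 2008.

\bibitem{SHB} Y.~Shen, B.~Han, and E.~Braverman, ``Stable recovery of analysis based approaches,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~39, no.~1, pp. 161--172, 2015.

\bibitem{CZ} T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, pp. 122--132, 2014. arXiv:1306.1154.

\bibitem{Ge} H.~Ge, J.~Wen, W.~Chen, J.~Weng, and M.-J. Lai, ``Stable sparse recovery with three unconstrained analysis based approaches,'' preprint, 2018.

\bibitem{RYZ} R.~Y. Zhang, ``Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,'' arXiv:2608.29018, 2026.

\bibitem{LGG} P.~Li, H.~Ge, and P.~Geng, ``Signal and image reconstruction with tight frames via unconstrained $\ell_1-\alpha\ell_2$-analysis minimizations,'' arXiv:2112.14510.

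\bibitem{BRT} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, no.~4, pp. 1705--1732, 2009.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. New York: Birkh\"auser, 2013.

\bibitem{LiebLoss} E.~H. Lieb and M.~Loss, \emph{Analysis}, 2nd~ed. Providence, RI: American Mathematical Society, 2001.

\bibitem{BT} A.~Beck and M.~Teboulle, ``Smoothing and first order methods: A unified framework,'' \emph{SIAM J. Optim.}, vol.~22, no.~2, pp. 557--580, 2012.

\end{thebibliography}

\end{document}
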